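# The treewidth-based extended formulation for independent set is worst-case optimal up to a constant factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

The independent set polytope of an $n$-vertex graph of treewidth at most $k$ has a linear extended formulation of size $O(2^k n)$. Buchanan and Butenko asked whether this bound is optimal. We show that it is, up to an absolute constant factor, whenever $n\ge k^{16}$. For all such $n$ and $k$, we construct a planar $n$-vertex graph of maximum degree at most three and pathwidth at most $k$ whose independent set polytope has extension complexity $\Omega(2^k n)$. Thus the worst-case extension complexity in this range is $\Theta(2^k n)$. We also show that the bound $O(n+\mu)$ for independence systems with $n$ elements and $\mu\ge 2$ maximal independent sets is optimal up to a constant factor, provided that $n$ exceeds a suitable constant times $\log^{12}\mu$. No complexity assumption is used.

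**Keywords:** independent set; extension complexity; treewidth; pathwidth; planar graph; independence system; rectangle covering

## 1 Introduction

Dynamic programming over a tree decomposition of width $k$ solves the independent set problem with $O(n)$ tables of $O(2^k)$ entries each. Buchanan and Butenko [3] turned this algorithm into an extended formulation of size $O(2^k n)$, a bound that had also been obtained by Laurent [13]. Their paper ends by asking whether the bound is optimal, or whether the base $2$ can be lowered at the cost of a polynomial factor in $n$.

We prove in Section 3 that the bound is optimal, including its lower-order factors.

> *There is an absolute constant $c>0$ such that, for all $k\ge1$ and $n\ge k^{16}$, some planar $n$-vertex graph of maximum degree at most three and pathwidth at most $k$ has an independent set polytope of extension complexity at least $c\,2^k n$.*

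So the base cannot be lowered, and even a bound such as $O(2^k n/\log k)$ is impossible. Some restriction on $n$ is necessary, since every $n$-vertex graph has a formulation of size $O(3^{n/3})$ [3].

There are two difficulties. The first is to force $\Omega(2^k)$ inequalities using only polynomially many coordinates, each a simple function of a $k$-bit string. This is done in Section 2. It also shows that the other formulation of [3], which has size $O(n+\mu)$ for an independence system with $\mu$ maximal independent sets, is worst-case optimal once $n$ exceeds a constant times $\log^{12}\mu$.

The second difficulty is the factor $n$. A graph that only evaluates functions of a fixed $k$-bit string encodes at most $2^k$ points and spends at least $k$ vertices on them. An argument based on disjoint copies of such a graph therefore loses a factor of at least $k$. We instead let the graph add one of $T$ vectors to the string, at a cost of $O(1)$ vertices per vector. We then prove that the $\Theta(2^kT)$ resulting points require $\Omega(2^kT)$ inequalities. When $T$ is a large enough polynomial in $k$, the whole graph has $O(T)$ vertices, and only a constant factor is lost.

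### 1.1 Preliminaries and related work

We write $P(G)$ for the independent set polytope of a graph $G$. The extension complexity $\operatorname{xc}(P)$ of a polytope $P$ is the least number of inequalities in a linear extended formulation of $P$. It is at least $\dim P$, and it does not increase when we pass to a face or an affine image. Treewidth and pathwidth have their usual meanings, and the former is at most the latter. Logarithms are to base two, and $\mathbf 1\{\cdot\}$ denotes an indicator.

Fiorini et al. [8] found $n$-vertex graphs with $\operatorname{xc}(P(G))=2^{\Omega(\sqrt n)}$. Göös, Jain and Watson [10] raised this to $2^{\Omega(n/\log n)}$, and Pelleriti and Pokutta [18] recently reached $2^{\Omega(n)}$. The last bound also covers semidefinite and approximate formulations, which we do not consider. In terms of the treewidth $k$, it gives $2^{\Omega(k)}$ but does not determine the base.

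The upper bound of [3, 13] was extended to other problems in [2, 11]. The closest work on its optimality is that of Faenza, Muñoz and Pokutta [5]. They prove treewidth-based lower bounds for general 0-1 sets and for independent set polytopes, with a loss in the exponent. Aboulker et al. [1] show that correlation polytopes in proper minor-closed classes have extension complexity $2^{\Theta(k+\log n)}$. For algorithms, Lokshtanov, Marx and Saurabh [16] showed that the base $2$ is optimal under the Strong Exponential Time Hypothesis.

Our lower bounds use a weighted form of the rectangle covering bound [7, 20]. Let $D$ be a finite set, and let $\mathcal F$ be a finite family of functions $D\to\{0,1\}$, called *features*. Put
$$Q(\mathcal F)=\operatorname{conv}\{(\varphi(p))_{\varphi\in\mathcal F} : p\in D\}.$$
A *slack function* is a nonnegative function on $D$ that lies in the real span of $\mathcal F$ and the constant function $1$. We use the following form of the factorization theorem.

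**Theorem 1** (Yannakakis [20]; see also [8]). *If $Q(\mathcal F)$ has positive dimension and extension complexity $N$, then there are nonnegative functions $y_1,\dots,y_N$ on $D$ such that every slack function is a nonnegative linear combination of them.*

**Definition 1.** A *test* on $D$ is a random pair $(R,Z)$ of disjoint subsets of $D$. For $X\subseteq D$, let
$$\Phi(X)=\mathbb E\big[\,|X\cap R|\cdot\mathbf 1\{X\cap Z=\emptyset\}\big].$$
The test is *$C$-bounded* if $\Phi(X)\le C$ for all $X\subseteq D$. It is *realized* by $\mathcal F$ if, for every outcome $(R,Z)$, some slack function is positive on $R$ and zero on $Z$.

The function $\Phi$ is subadditive: $\Phi(X\cup X')\le\Phi(X)+\Phi(X')$.

As in [5], large instances will be Cartesian products of a small one. Extension complexity is not additive under products in general [15], so part (b) below uses a special point $p^*$. Its role resembles that of the apex of a pyramid in [19].

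**Lemma 1.** *Suppose that $Q=Q(\mathcal F)$ has positive dimension and that $\mathcal F$ realizes a $C$-bounded test $(R,Z)$. Then*

*(a) $\operatorname{xc}(Q)\ge \mathbb E|R|/C$;*

*(b) $\operatorname{xc}(Q^M)\ge M\,\mathbb E\big[|R|\cdot\mathbf 1\{p^*\in Z\}\big]/C$ for every $p^*\in D$ and $M\ge1$.*

*Proof.* (a) Let $X_i$ be the support of the function $y_i$ in Theorem 1. Fix an outcome, and write its slack function as a nonnegative combination of the $y_i$. Each point of $R$ lies in some $X_i$ whose coefficient is positive, and such an $X_i$ misses $Z$. Hence
$$|R|\le\sum_i|X_i\cap R|\cdot\mathbf 1\{X_i\cap Z=\emptyset\}.$$
Taking expectations proves (a).

(b) Apply Theorem 1 to $Q^M$, with domain $D^M$. Let $p^{(\nu)}\in D^M$ have $p$ in position $\nu$ and $p^*$ elsewhere, and put $X_{i,\nu}=\{p\in D: y_i(p^{(\nu)})>0\}$. Let $I_\nu$ be the set of $i$ for which $X_{i,\nu}\ne\emptyset$ and $X_{i,\nu'}=\emptyset$ for all $\nu'\ne\nu$. The sets $I_1,\dots,I_M$ are disjoint.

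Fix $\nu$ and an outcome with $p^*\in Z$. Its slack function, applied to position $\nu$, is a slack function for $Q^M$ that vanishes at every $p^{(\nu')}$ with $\nu'\neq\nu$. The argument for (a) now gives
$$|R|\cdot\mathbf 1\{p^*\in Z\}\le\sum_{i\in I_\nu}|X_{i,\nu}\cap R|\cdot\mathbf 1\{X_{i,\nu}\cap Z=\emptyset\}.$$
The right side has expectation at most $C|I_\nu|$. Summing over $\nu$ proves (b). $\square$

## 2 Lower bound based on maximal independent sets

We start from the unique disjointness inequalities used in [8], and restrict them to a family of sets with small pairwise intersections. The family is the polynomial design of Nisan and Wigderson [17].

Fix $h\ge1$. Let $q$ be the least power of two with $q\ge48h^2(h+1)$, and let $U=\mathbb F_q^2$. For $x\in\mathbb F_2^h$, define
$$S_x=\Big\{\Big(\xi,\ \sum_{i=1}^h x_i\xi^{i-1}\Big):\xi\in\mathbb F_q\Big\}\subseteq U .$$
Each $S_x$ has $q$ elements, and $|S_x\cap S_{x'}|<h$ for $x\ne x'$. For fixed $\alpha\in U$, the condition $\alpha\in S_x$ is a system of $\log q$ affine equations in $x$ over $\mathbb F_2$.

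**Test 1:** Form $A\subseteq U$ by including each element independently with probability $1/q$. Set
$$R_1=\{x:A\cap S_x=\emptyset\},\qquad Z_1=\{x:|A\cap S_x|=1\}.$$

Each $x$ lies in $R_1$ with probability $(1-1/q)^q\ge1/4$. The features $\mathbf 1\{\alpha,\beta\in S_x\}$, for $\alpha,\beta\in U$, realize the test through the slack function
$$\psi(x)=(|A\cap S_x|-1)^2=1-2\sum_{\alpha\in A}\mathbf 1\{\alpha\in S_x\}+\sum_{\alpha,\beta\in A}\mathbf 1\{\alpha,\beta\in S_x\}.\tag{1}$$

To bound $\Phi$, we need a special case of the generalized Hölder inequality.

**Theorem 2** (Finner [6]). *Consider finitely many independent random variables, and events $\mathcal E_1,\dots,\mathcal E_N$, each determined by a specified subset of the variables. If every variable belongs to at most $\Delta$ of these subsets, where $\Delta\ge1$, then $\Pr\big(\bigcap_i\mathcal E_i\big)\le\prod_i\Pr(\mathcal E_i)^{1/\Delta}$.*

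**Lemma 2.** *Test 1 is $5$-bounded.*

*Proof.* Fix a nonempty $X\subseteq\mathbb F_2^h$. Put $K=24h$ and $X_0=X$. We expose part of $A$ in rounds $i=0,1,\dots$.

In round $i$, let $d_i(\alpha)$ be the number of $x\in X_i$ with $\alpha\in S_x$. Call $\alpha$ *heavy* if $d_i(\alpha)>1+|X_i|/K$, and expose for every heavy element whether it belongs to $A$. Let $X_{i+1}$ consist of those $x\in X_i$ for which $S_x$ contains no exposed element of $A$. If $X_{i+1}=\emptyset$ or $|X_{i+1}|>|X_i|/2$, stop and put $Y=X_{i+1}$. Round $i$ takes place only if $1\le|X_i|\le2^{h-i}$, so there are at most $h+1$ rounds. Also, $X\cap R_1\subseteq Y\subseteq X$.

For $x\in X_i$ we have
$$\sum_{\alpha\in S_x}(d_i(\alpha)-1)=\sum_{x'\in X_i\setminus\{x\}}|S_x\cap S_{x'}|\le h|X_i|.$$
The terms on the left are nonnegative, so $S_x$ has at most $hK$ heavy elements in round $i$. Thus, for $x\in Y$, at most $(h+1)hK\le q/2$ elements of $S_x$ are ever exposed, and none of them belongs to $A$.

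Condition on the result of the exposure. The unexposed elements still belong to $A$ independently with probability $1/q$. It suffices to show that $|Y|\Pr(Y\cap Z_1=\emptyset)\le5$ under this conditioning, and we may assume $Y\neq\emptyset$.

If $x\in Y$ and $S_x$ has $j$ unexposed elements, then $q/2\le j\le q$, so
$$\Pr(x\in Z_1)=\frac jq\Big(1-\frac1q\Big)^{j-1}\ge\frac1{2e}>\frac16 .$$
An unexposed element was not heavy in the last round. It therefore lies in at most $\Delta=1+2|Y|/K$ of the sets $S_x$ with $x\in Y$. By Theorem 2,
$$|Y|\Pr(Y\cap Z_1=\emptyset)\le|Y|\exp\Big(-\frac{|Y|}{6\Delta}\Big).$$
If $2|Y|\le K$, then $\Delta\le2$, and the right side is at most $|Y|e^{-|Y|/12}\le12/e<5$. Otherwise $\Delta\le4|Y|/K$, and it is at most $2^he^{-K/24}<1$. $\square$

**Theorem 3.** *There is an absolute constant $c_0$ such that, for all $\mu\ge2$ and $n\ge c_0\log^{12}\mu$, some independence system with $n$ elements and exactly $\mu$ maximal independent sets has a polytope of extension complexity at least $(n+\mu)/21$.*

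*Proof.* Let $h=\lceil\log\mu\rceil$, and choose $D\subseteq\mathbb F_2^h$ with $|D|=\mu$. The set $I=\bigcup_{x\in D}(S_x\times S_x)$ has at most $q^4=O(h^{12})$ elements, so $|I|\le n$ for a suitable $c_0$. Add a set $I'$ of $n-|I|$ new elements. Take as maximal independent sets the $\mu$ sets $(S_x\times S_x)\cup I'$ with $x\in D$.

These sets are distinct and have equal size, so their characteristic vectors are the vertices of a face. This face maps affinely onto the polytope of the features $\mathbf 1\{\alpha,\beta\in S_x\}$ on $D$. By Lemma 2 and Lemma 1(a), applied to $(R_1\cap D,Z_1\cap D)$, the face has extension complexity at least $\mu/20$. The polytope of the independence system has dimension $n$. Its extension complexity is therefore at least $\max\{n,\mu/20\}\ge(n+\mu)/21$. $\square$

The feature polytope in this proof gives the following.

**Corollary 1.** *For every $\mu\ge2$, there is a 0-1 polytope with $\mu$ vertices, dimension $O(\log^{12}\mu)$, and extension complexity at least $\mu/20$.*

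For comparison, Kwan, Sauermann and Zhao [12] obtained extension complexity $\mu^{1-o(1)}$ with at most $\mu$ vertices in dimension $\mu^{o(1)}$.

## 3 Lower bound based on treewidth

Our graph will store a string $(x,u)$, choose a vector $t$, and replace $u$ by $w=u+t$. It never stores both $u$ and $w$. Accordingly, each feature will depend only on $(x,u)$, only on $t$, or only on $(x,w)$. We first construct a bounded test that such features realize, and then we build the graph.

Fix $m=15$, and let $\ell\ge7$. Put $W=(\mathbb F_2^\ell)^m$ and $T=|W|=2^{m\ell}$, and let
$$\Lambda=\{p=(p^1,p^2,p^3)\in W^3: p^1+p^2+p^3=0\}.$$
We also write $p=(u,t,w)$. A point $p$ has $3m$ *entries* $p_i^j\in\mathbb F_2^\ell$, indexed by $(i,j)\in\Gamma=\{1,\dots,m\}\times\{1,2,3\}$. Superscripts are read modulo $3$.

**Test 2 (with $r$ rows):** For each $g=(i,j)\in\Gamma$, choose a matrix $L_g\in\mathbb F_2^{r\times\ell}$ and vectors $\theta_g,\theta'_g\in\mathbb F_2^r$, all uniformly and independently. Define
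$$a_g(p)=L_g\,p_i^j+\theta_g,\qquad b_g(p)=L_g\,p_i^{j+1}+\theta'_g,\qquad H(p)=\big(a_g(p),b_g(p)\big)_{g\in\Gamma}.$$
Set
$$R_2=\{p\in\Lambda:H(p)=0\},$$
$$Z_2=\{p\in\Lambda: a_g(p)=0\text{ for all }g,\text{ and } b_g(p)\ne0\text{ for exactly one }g\}.$$

The next proof uses a maximal family, as in the sunflower lemma of Erdős and Rado [4]. The family yields a cover of $X$ by simpler sets. The size of this cover is offset by the small probability that $X$ meets $R_2$ and misses $Z_2$.

**Lemma 3.** *There is an absolute constant $C$, independent of $\ell$, such that Test 2 with $6m$ rows is $C$-bounded.*

*Proof.* Write $\Phi_r$ for the function $\Phi$ of the test with $r$ rows. Call an index $(i,j)$ *free* in $X\subseteq\Lambda$ if $p_i^j$ is not constant on $X$. We show by induction on $f=0,\dots,3m$ that there is a constant $C_f\ge 1$ such that
$$\Phi_{2f}(X)\le C_f\quad\text{whenever $X$ has at most $f$ free indices.}$$
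The case $f=3m$ is the lemma. If $|X|\le1$, then $\Phi_r(X)\le1$, which settles $f=0$ with $C_0=1$. Now let $f\ge1$, $r=2f$ and $|X|\ge2$. Below, "free" refers to $X$ unless another set is named.

*Step 1: a cover of $X$.* Let $Y\subseteq X$ be inclusion-wise maximal such that any two distinct points of $Y$ differ at every free index. Each point of $X$ agrees with some point of $Y$ at some free index. So $X$, and likewise each subset of $X$, is a union of at most $3m|Y|$ sets that each have at most $f-1$ free indices. By induction and subadditivity,
$$\Phi_{r-2}(X')\le3m|Y|\,C_{f-1}\qquad\text{for all }X'\subseteq X.\tag{2}$$

*Step 2: differences in $Y$ have uniform images.* For $g=(i,j)$, let $V_g$ be the space of pairs $(a,b)\in\mathbb F_2^r\times\mathbb F_2^r$ such that

- $a=0$ if $(i,j)$ is not free;
- $b=0$ if $(i,j+1)$ is not free;
- $a+b=0$ if $(i,j+2)$ is not free.

Let $V=\prod_gV_g$, so that $|V|\le2^{6mr}$. For $p,p'\in X$ and $\delta=p+p'$, the $g$-component of $H(p)+H(p')$ is $(L_g\delta_i^j,L_g\delta_i^{j+1})$. Since $\delta_i^1+\delta_i^2+\delta_i^3=0$, we have $H(p)+H(p')\in V$.

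If $p,p'$ are distinct points of $Y$, then the nonzero entries of $\delta$ are exactly those at free indices. There are three possibilities for $\delta_i^1,\delta_i^2,\delta_i^3$:

- all three are zero;
- one is zero, and the other two are equal and nonzero;
- all three are nonzero, so any two of them are linearly independent over $\mathbb F_2$.

In each case the $g$-component is uniform on $V_g$. The matrices $L_g$ are independent, so $H(p)+H(p')$ is uniform on $V$.

Since $|X|\ge2$, some index is free. For any $i$, if two of the entries $p_i^1,p_i^2,p_i^3$ are constant on $X$, then so is the third. Hence there is $g=(i,j)$ for which $(i,j+1)$ and $(i,j+2)$ are both free. We can therefore fix $\zeta\in V$ whose $g$-component is $(0,b)$ with $b\ne0$ and whose other components vanish. Any point $p$ with $H(p)=\zeta$ lies in $Z_2$.

*Step 3: a large Fourier coefficient.* Fix $p_0\in Y$. For each nonzero linear functional $\gamma:V\to\mathbb F_2$, put
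$$\Sigma_\gamma=\sum_{p\in Y}(-1)^{\gamma(H(p)+H(p_0))},$$
and let $\mathcal E_\gamma$ be the event that $|\Sigma_\gamma|\ge|Y|/|V|$. By Step 2, the cross terms of $\Sigma_\gamma^2$ have mean zero, so $\mathbb E\,\Sigma_\gamma^2=|Y|$. Markov's inequality gives
$$\Pr(\mathcal E_\gamma)\le|V|^2/|Y|.\tag{3}$$

Suppose that $X$ meets $R_2$ and misses $Z_2$. Then $H$ vanishes somewhere on $X$, so $H(X)\subseteq V$. Moreover, $H(p)\ne\zeta$ for all $p\in Y$. Summing over all linear functionals on $V$ gives
$$\sum_\gamma\sum_{p\in Y}(-1)^{\gamma(H(p)+\zeta)}=0.$$
The inner sum is $|Y|$ for $\gamma=0$ and $\pm\Sigma_\gamma$ otherwise, so some $\mathcal E_\gamma$ occurs. It follows that
$$\Phi_r(X)\le\sum_{\gamma\ne0}\mathbb E\big[\mathbf 1\{\mathcal E_\gamma\}\cdot|X\cap R_2|\cdot\mathbf 1\{X\cap Z_2=\emptyset\}\big].\tag{4}$$

*Step 4: each event uses only two rows.* Fix $\gamma\ne0$, and write it as $\sum_g(\gamma_g\cdot a_g+\gamma'_g\cdot b_g)$ with $\gamma_g,\gamma'_g\in\mathbb F_2^r$. For each $g$, fix an invertible $r\times r$ matrix whose first two rows span a space containing $\gamma_g$ and $\gamma'_g$. Multiply $L_g,\theta_g,\theta'_g$ on the left by this matrix. The new data have the same distribution as the old, and they define the same sets $R_2$ and $Z_2$. The event $\mathcal E_\gamma$ is determined by the first two rows of the new data.

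Condition on these two rows for every $g$. Let $X'$ be the set of $p\in X$ for which the first two coordinates of all the new vectors $a_g(p)$ and $b_g(p)$ vanish. The remaining rows define an independent copy $(R',Z')$ of Test 2 with $r-2$ rows, and
$$X\cap R_2=X'\cap R',\qquad X'\cap Z'\subseteq X\cap Z_2 .$$
The conditional expectation of $|X\cap R_2|\cdot\mathbf 1\{X\cap Z_2=\emptyset\}$ is therefore at most $\Phi_{r-2}(X')$. Combining (2), (3) and (4) yields
$$\Phi_r(X)\le|V|\cdot\frac{|V|^2}{|Y|}\cdot3m|Y|\,C_{f-1}\le3m\,2^{36mf}\,C_{f-1}.$$
We take the last expression as $C_f$. $\square$

We now combine the two tests on the domain $D=\mathbb F_2^h\times\Lambda$, which has $2^hT^2$ points.

**Test 3:** Run Test 1 and Test 2, with $6m$ rows, independently. Set
$$R=R_1\times R_2,\qquad Z=(Z_1\times R_2)\cup(\mathbb F_2^h\times Z_2).$$

**Lemma 4.** *Test 3 is $5C$-bounded. If $p^*$ is the all-zero point of $D$, then $\mathbb E\big[|R|\cdot\mathbf 1\{p^*\in Z\}\big]\ge c_1|D|$ for an absolute constant $c_1>0$.*

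*Proof.* For $X\subseteq D$, let $\bar X$ be its projection to $\Lambda$, and let $X_p=\{x:(x,p)\in X\}$. Then
$$|X\cap R|\cdot\mathbf 1\{X\cap Z=\emptyset\}\le\mathbf 1\{\bar X\cap Z_2=\emptyset\}\sum_{p\in\bar X\cap R_2}|X_p\cap R_1|\cdot\mathbf 1\{X_p\cap Z_1=\emptyset\}.$$
Take the expectation over Test 1 using Lemma 2, and then over Test 2 using Lemma 3. This gives the bound $5C$.

Each entry of a uniform point of $\Lambda$ is uniform, and $3m2^{-\ell}\le1/2$. So at least half of the points $p\in\Lambda$ have no zero entry. For such a point, $p_i^j$ and $p_i^{j+1}$ are linearly independent for all $(i,j)$. Hence $H(0)$ and $H(p)$ are independent and uniform on a set of size $2^{36m^2}$, and
$$\Pr(p\in R_2\text{ and }0\in Z_2)\ge2^{-72m^2}.$$
Since $\mathbb E|R_1|\ge2^h/4$, we may take $c_1=2^{-72m^2-3}$. $\square$

Let $\mathcal F$ consist of the following features of a point $(x,u,t,w)\in D$:

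1. $\mathbf 1\{\alpha,\beta\in S_x,\ u_i=\omega\}$ and $\mathbf 1\{u_i=\omega,\ u_{i'}=\omega'\}$, for all $\alpha,\beta\in U$, all $i,i'\in\{1,\dots,m\}$ and all $\omega,\omega'\in\mathbb F_2^\ell$;
2. the same features with $w$ in place of $u$;
3. $\mathbf 1\{t=\tau\}$, for all $\tau\in W$.

**Lemma 5.** *Test 3 is realized by $\mathcal F$.*

*Proof.* Fix an outcome. The span of $\mathcal F$ contains every function of one entry of $p$, and every function of two entries with the same superscript. By (1), it also contains the product of $\psi(x)$ with any function of one entry of $u=p^1$ or $w=p^3$. In particular, it contains $\psi(x)$.

For $g=(i,j)$, define
$$\sigma_g^{j+1}=\mathbf 1\{b_g(p)\ne0\},\qquad\sigma_g^{j+2}=\mathbf 1\{a_g(p)+b_g(p)\ne0\}.$$
We have $a_g(p)+b_g(p)=L_g\,p_i^{j+2}+\theta_g+\theta'_g$. So, for each $j'\ne j$, the function $\sigma_g^{j'}$ depends only on the entry $p_i^{j'}$. The two functions agree wherever $a_g(p)=0$.

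For each $g$, choose $j(g)\in\{1,3\}$ different from the second component of $g$. For each unordered pair of distinct indices $g,g'$, choose $j(g,g')\in\{1,2,3\}$ different from the second components of both. Then
$$s=\psi(x)\Big(1-\sum_g\sigma_g^{j(g)}\Big)+q^2\sum_{\{g,g'\}}\sigma_g^{j(g,g')}\sigma_{g'}^{j(g,g')}+3mq^2\sum_g\mathbf 1\{a_g(p)\ne0\}$$
lies in the span of $\mathcal F$.

Note that $0\le\psi\le q^2$. If some $a_g(p)$ is nonzero, then the first term is at least $-3mq^2$ and the last is at least $3mq^2$, so $s\ge0$. Otherwise, let $\nu$ be the number of $g$ with $b_g(p)\neq0$. Then
$$s=\psi(x)(1-\nu)+q^2\binom\nu2 .$$
This equals $\psi(x)$ for $\nu=0$, vanishes for $\nu=1$, and is nonnegative for $\nu\ge2$ because $\binom\nu2\ge\nu-1$. Thus $s$ is a slack function that equals $1$ on $R$ and $0$ on $Z$. $\square$

It remains to obtain $Q(\mathcal F)$ from a small graph. We describe the construction as a program.

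**Definition 2.** A *line program* consists of a row of cells, each holding a bit, and a sequence of $N$ steps. A step specifies three consecutive cells and a relation $\rho\subseteq\{0,1\}^3\times\{0,1\}^3$. A *run* is a sequence of $N+1$ contents of the row. The first is arbitrary. At each step, the old and new contents of the three cells are related by $\rho$, and all other cells are unchanged. The *run polytope* is the convex hull of the runs, viewed as 0-1 vectors.

**Lemma 6.** *Let $d=h+m\ell$. Then $Q(\mathcal F)$ is an affine image of the run polytope of a line program with $d+2$ cells and*
$$O\big(T+(q^42^\ell+4^\ell)(\ell+\log q)\,d\big)$$
*steps.*

*Proof.* Initially the row holds two work bits $z,z'$, followed by $d$ data bits: first those of $u$, then those of $x$. The work bits always stay adjacent. A single step can move the pair past a neighboring data bit, or operate on the pair together with that bit. The program has three phases.

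*Phase 1.* There are $O(q^42^\ell+4^\ell)$ features of the first kind. Each is the indicator of a system of $O(\ell+\log q)$ affine equations in the data bits. To evaluate one, set $z=1$ and process its equations in turn. For each equation, set $z'$ to the right-hand side and move the pair across the row, adding to $z'$ modulo $2$ every data bit that occurs in the equation. Then move the pair back and replace $z$ by $z(1-z')$. This takes $O(d)$ steps per equation and leaves the data unchanged. At the end, $z$ is the value of the feature.

*Phase 2.* List $W=\mathbb F_2^{m\ell}$ in reflected Gray code order as $\tau_0=0,\tau_1,\dots,\tau_{T-1}$. Here $\tau_{i-1}$ and $\tau_i$ differ only in bit $\lambda(i)$, where $2^{\lambda(i)-1}$ is the largest power of two dividing $i$. Set $z=1$, and do the following for $i=1,\dots,T-1$.

- Allow $z$ either to keep its value or to become $0$. Call the new value $z_i$.
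- Move the pair to data bit $\lambda(i)$, add $z$ to that bit modulo $2$, and move the pair back.

Since $\sum_i\lambda(i)\le T\sum_{j\ge1}j2^{-j}=2T$, this phase has $O(T)$ steps.

Put $z_0=1$ and $z_T=0$. In each run there is exactly one $i\in\{0,\dots,T-1\}$ with $z_i=1$ and $z_{i+1}=0$, and every such $i$ is possible. The vector added to $u$ is then $t=\tau_i$. In particular, $\mathbf 1\{t=\tau_i\}=z_i-z_{i+1}$ for all $i$.

*Phase 3.* Repeat Phase 1. The data bits now hold $w=u+t$ and $x$, so this evaluates the features of the second kind.

Every run determines a point of $D$, and every point of $D$ arises in this way. Each feature of the point is a fixed affine function of the run. $\square$

Carrying bits through a long sequence of gadgets is standard in lower bounds for pathwidth [16], and planarization at an additive cost in width appears in [9]. We remove crossings with Lichtenstein's gadget [14], as is done for correlation polytopes in [1].

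**Lemma 7.** *There is an absolute integer constant $\kappa$ with the following property. For every line program with $d'$ cells and $N$ steps, the run polytope is a linear image of a face of $P(G)$, where $G$ is a planar graph of maximum degree at most three, with at most $d'+\kappa N$ vertices and pathwidth at most $d'+\kappa$.*

*Proof.* We will mark some cliques, and call an independent set *tight* if it meets every marked clique. Clique inequalities are valid for $P(G)$, so the tight sets are the vertices of a face.

We first build a gadget for each relation $\rho$. It is a graph of maximum degree at most three, drawn without crossings in a rectangle. It has three input terminals on the left side and three output terminals on the right side, in the order of the cells and each of degree one. The patterns of its tight sets on the terminals are exactly the members of $\rho$.

Using auxiliary variables, express $\rho$ by a CNF formula with at most three literals per clause. Draw its variable–clause incidence graph in the rectangle, with the six variables of $\rho$ at the terminal positions and with crossings allowed. Lichtenstein [14] gives a formula with at most three literals per clause whose incidence graph can be drawn without crossings in a disk, with variables $v_1,v_2,v_1',v_2'$ on the boundary in this order. Its satisfying assignments project exactly onto the assignments with $v_1=v_1'$ and $v_2=v_2'$. Replace every crossing by a copy of this formula. Along each original edge, link successive copies of the variable by the two clauses that express equality. The result is a formula for $\rho$ drawn without crossings.

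Next, replace each variable by a tree that has at least one edge and maximum degree at most three. Give it a separate leaf for each occurrence of the variable, and a further leaf to serve as the terminal if one is needed. Mark every edge of the tree. A tight set then selects exactly one of the two color classes of the tree, and we declare one class to mean "true". By subdividing leaf edges where necessary, with all resulting edges marked, we arrange that

- a terminal leaf is selected exactly when its variable is true;
- an occurrence leaf is selected exactly when its literal is false.

Replace each clause by a marked clique with one vertex per literal, and join that vertex to its occurrence leaf by an unmarked edge. A choice of color classes extends to a tight set exactly when every clause has a true literal. These replacements preserve planarity and create no degree above three, so the gadget is complete. There are finitely many relations $\rho$, and we let $\kappa$ be the largest number of vertices in a gadget.

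To build $G$, start with one *current* vertex for each cell, placed in order on a vertical line. For each step, draw its gadget to the right of everything drawn so far, level with its three cells. Join the current vertices of these cells to the inputs by horizontal segments, and contract the segments. The outputs become the new current vertices of these cells.

Since the three cells are consecutive, $G$ is planar. Every terminal has degree at most two in $G$, and there are at most $d'+\kappa N$ vertices. For each step, form a bag from its gadget and the $d'$ vertices that are current just before it. These bags form a path decomposition of width at most $d'+\kappa$.

Finally, gadgets share only terminals, and every edge and marked clique lies within one gadget. So the patterns of the tight sets of $G$ on the successive current vertices are exactly the runs. $\square$

**Theorem 4.** *There is an absolute constant $c>0$ such that, for all integers $k\ge1$ and $n\ge k^{16}$, there is a planar $n$-vertex graph $G$ of maximum degree at most three and pathwidth at most $k$ with*
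$$\operatorname{xc}(P(G))\ge c\,2^kn .$$

*Proof.* Let $k_0$ be a sufficiently large absolute constant. For $k<k_0$, the edgeless graph has $\operatorname{xc}(P(G))\ge n\ge2^{-k_0}2^kn$. For $k\ge k_0$, set
$$\ell=\lceil\log k\rceil,\qquad d=k-\kappa-2,\qquad h=d-m\ell .$$
Then $\ell\ge7$, $h\ge1$, $q=O(k^3)$ and $k^{15}\le T\le(2k)^{15}$. The program of Lemma 6 has $O(T+k^{14}\log k)=O(T)$ steps.

Lemma 7 turns this program into a planar graph $G_0$ of maximum degree at most three and pathwidth at most $k$, such that $Q(\mathcal F)$ is an affine image of a face of $P(G_0)$. It has $n_0\le c_2T$ vertices, for an absolute constant $c_2$. As $k_0$ is large, $n_0\le k^{16}\le n$.

Let $G$ consist of $M=\lfloor n/n_0\rfloor\ge n/(2c_2T)$ disjoint copies of $G_0$, together with $n-Mn_0$ isolated vertices. Then $G$ has the required planarity, degree and pathwidth, and $Q(\mathcal F)^M$ is an affine image of a face of $P(G)$. We have $|D|=2^hT^2=2^dT$. By Lemmas 1(b), 4 and 5,
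$$\operatorname{xc}(P(G))\ge\frac{M\,c_1|D|}{5C}\ge\frac{n}{2c_2T}\cdot\frac{c_1\,2^dT}{5C}=\frac{c_1}{10\,c_2\,C\,2^{\kappa+2}}\cdot2^kn .\qquad\square$$

**Corollary 2.** *For $k\ge1$ and $n\ge k^{16}$, the maximum of $\operatorname{xc}(P(G))$ over $n$-vertex graphs of treewidth at most $k$ is $\Theta(2^kn)$, with absolute implied constants. In particular, there is no $\epsilon\in(0,1)$ for which all graphs have formulations of size $O((2-\epsilon)^{\mathbf{tw}}\operatorname{poly}(n))$, where $\mathbf{tw}$ denotes treewidth.*

*Proof.* The upper bound $O(2^kn)$ is Theorem 3 of [3], and the lower bound is Theorem 4 above. For the last assertion, take $n=k^{16}$ and let $k$ grow. $\square$

## 4 Conclusion

Both size bounds of Buchanan and Butenko have the correct worst-case order. The bound $O(n+\mu)$ is attained by independence systems once $n\ge c_0\log^{12}\mu$. The bound $O(2^kn)$ is attained once $n\ge k^{16}$, even by planar graphs of maximum degree at most three and pathwidth at most $k$. Independent set is a special case of the binary problems treated in [2, 11], so the $O(2^kn)$ bound for those problems is optimal in the same range.

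The constant in Theorem 4 is extremely small, and neither it nor the exponent $16$ has been optimized. Two questions remain. How small can $n$ be, as a function of $k$, for the worst case still to be $\Theta(2^kn)$? And do semidefinite formulations also require size $\Omega(2^kn)$, with an absolute constant?
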